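\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\iip}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}

\begin{document}
\title{A short proof of local linear convergence for direct minimization
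under an ellipticity condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Schneider, Rohwedder,
Neelov and Blauert on three preconditioned gradient algorithms for minimizing an
orthogonally invariant functional over orthonormal $N$-tuples in a real Hilbert
space. The functional is assumed twice differentiable at the minimizer, the
Hessian of the Lagrangian is assumed elliptic on the tangent space of the
Grassmann manifold, and the preconditioner is fixed, symmetric and elliptic.
We observe that the error in the theorem is the distance to a fixed linear
space, and that the three algorithms differ from one unconstrained step only by
$N\times N$ matrix factors. One argument then covers all three, without charts
and without differentiating the iteration. It also gives the exact worst-case
local contraction factor, which is less than one precisely for step sizes below
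an explicit threshold.
\end{abstract}

\section{Introduction}

Hartree-Fock and Kohn-Sham models describe the electronic ground state of a
molecule by $N$ orthonormal orbitals $\Phi=(\varphi_1,\dots,\varphi_N)$, taken
from $V=H^1(\R^3)$ or from a Galerkin subspace. The energy does not depend on
which orthonormal basis of their span is used. These models, as well as the
computation of the lowest invariant subspace of a symmetric operator, are
instances of the following task.

\medskip\noindent
\textbf{Problem 1:} Given $\cJ:V^N\to\R$ with
\begin{equation}\label{inv}
\cJ(\Phi\bU)=\cJ(\Phi)\qquad\text{for all }\Phi\in V^N,\ \bU\in O(N),
\end{equation}
minimize $\cJ(\Phi)$ subject to $\ip{\varphi_i,\varphi_j}=\delta_{i,j}$.
\medskip

\emph{Direct minimization} takes a preconditioned gradient step and then
restores the constraint. Schneider, Rohwedder, Neelov and Blauert \cite{SRNB}
studied three such algorithms. Their main result, \cite[Theorem 1]{SRNB}, says
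that near a minimizer at which the Hessian of the Lagrangian is elliptic on the
tangent space, and for a suitably scaled preconditioner, each algorithm reduces
a certain $V$-norm of the error by a fixed factor in every step. Their proof
linearizes the iteration maps, follows second order terms through the
Gram-Schmidt process twice, and concludes separately for each algorithm.

The shortest later proofs of related results that we know also differentiate
the iteration map, and then apply a fixed point theorem of Ostrowski type.
The closest is that of Canc\`es, Kemlin and Levitt
\cite[Lemma 2.7, Theorem 3.3, Remark 3.7]{CKL}, who work with density matrices
in finite dimension and with a $C^2$ retraction. A general finite dimensional
version is \cite[Theorem 4.20]{Boumal}; it is applied to the discrete
Gross-Pitaevskii problem in \cite{ZZ}. For one orbital in infinite dimension,
Henning and Yadav \cite{HY} apply Ostrowski's theorem to an auxiliary iteration
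with fixed phase, while Feng and Tang \cite{FT} use a Polyak-\L{}ojasiewicz
inequality. To reach the theorem of \cite{SRNB} by the fixed point route, one
has to set up a chart modelled on $V$, compute the derivatives of three
iteration maps in it, and convert a bound on the spectral radius into a
one-step bound in the prescribed error measure.

The proof below needs none of these steps. It rests on three observations.
\begin{enumerate}
\item[(i)] The error measure of \cite{SRNB} is the distance, in the norm of the
preconditioner, from $\Phi$ to a fixed \emph{linear} space. It is thus a
seminorm on all of $V^N$, and multiplying $\Phi$ by a matrix increases it by at
most the norm of that matrix.
\item[(ii)] If $W$ is the preconditioned residual, each algorithm returns
$\Phi\bM_1-W\bM_2$ up to an orthogonal factor, with matrices $\bM_1,\bM_2$ close
to the identity. By (i), only the unconstrained step $\Phi-W$ has to be
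analysed.
\item[(iii)] The residual is unchanged if the Lagrange multiplier of the
\emph{minimizer} is subtracted before projecting. The projector then acts on a
small quantity and need not be differentiated.
\end{enumerate}
What remains is Richardson's iteration for a self-adjoint operator.

The splitting into a symmetric linear contraction and a remainder is taken from
\cite{SRNB}, and the form of the rate is the classical one for gradient descent,
cf.\ \cite{CKL,Boumal}. The individual tools are also known. Behind (i) is the
variational description of a Schur complement \cite{Anderson}; for the linear
eigenvalue problem with $N=1$, angles in the inner product of the preconditioner
serve as error measure in \cite{AKSV}. The geodesic formula used in (ii) is
from \cite{EAS}, (iii) is the familiar shift invariance of eigenvalue residuals,
and we align bases by the polar decomposition, as in the Procrustes problem
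\cite{Schoenemann}. Our contribution is the way in which (i)--(iii) shorten the
proof. As in \cite{SRNB}, the result is local, all spaces are real, and
ellipticity is a hypothesis. No lemma of \cite{SRNB} is used.

\section{Optimization on Grassmann manifolds}

\subsection{Basic notations}

Let $V\subset H\subset V'$ be a Gelfand triple of real Hilbert spaces with
$N<\dim V\le\infty$. Both the inner product of $H$ and the dual pairing are
written $\ip{\cdot,\cdot}$. The \emph{preconditioner} is a bounded, symmetric,
elliptic operator $B:V\to V'$. We equip $V$ with the inner product
$(u,v)_B=\ip{Bu,v}$ and its norm $\|\cdot\|$, which is equivalent to the original
one. The dual norm is $\|f\|_*=\|B^{-1}f\|$.

Operators act on $N$-tuples componentwise, and tuples carry the product Hilbert
norms. For tuples $X,Y$ and $\bM=(m_{i,j})\in\R^{N\times N}$ we put
\[
\ip{X^TY}=(\ip{x_i,y_j})_{i,j=1}^N,\qquad \iip{X,Y}=\tr\ip{X^TY},\qquad
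(X\bM)_j=\sum_i m_{i,j}x_i .
\]
Componentwise operators commute with $X\mapsto X\bM$. If $|\cdot|$ denotes the
spectral norm, then
\begin{equation}\label{basic}
\|X\bM\|\le|\bM|\,\|X\|,\qquad
|\ip{X^TY}|\le\|X\|\,\|Y\|_*,\qquad
|\ip{X^TY}|\le\|X\|_H\|Y\|_H .
\end{equation}
The admissible set is the Stiefel manifold
$\cV=\{\Phi\in V^N:\ip{\Phi^T\Phi}=\bI\}$, and the Grassmann manifold is
$\cV/O(N)$. For $\Phi\in\cV$, the $H$-orthogonal projector onto $\spn\Phi$ is
$D_\Phi f=\sum_i\ip{\varphi_i,f}\varphi_i$. It is bounded from $V'$ to $V$ and
symmetric for the pairing. On tuples it reads $D_\Phi F=\Phi\ip{\Phi^TF}$, so by
\eqref{basic} it is locally Lipschitz in $\Phi\in V^N$ in the operator norm.

\subsection{Optimality conditions}\label{sec:opt}

Throughout, $\Psi\in\cV$ is a minimizer of Problem 1, and $\cJ$ is twice
differentiable at $\Psi$. This means that $\cJ$ is Fr\'echet differentiable near
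$\Psi$ and that $\cJ':V^N\to(V')^N$ is Fr\'echet differentiable at $\Psi$. A
second derivative in this sense is symmetric
\cite[Ch.~1, Theorem 5.1.1]{Cartan}. We abbreviate
\[
V_0=\spn\Psi,\qquad D=D_\Psi,\qquad Q=I-D,\qquad
\Lambda=\ip{\Psi^T\cJ'(\Psi)} .
\]
The tangent space of the Grassmann manifold is
$\cT=QV^N=\{E\in V^N:\ip{\Psi^TE}=\mathbf 0\}$. For $E\in\cT$ and small $t$, the
curve
\begin{equation}\label{curve}
\Phi_t=\Psi\big(\bI-t^2\ip{E^TE}\big)^{1/2}+tE
\end{equation}
lies in $\cV$ and has velocity $E$ at $t=0$. Minimality therefore gives
$Q\cJ'(\Psi)=0$, that is, $\cJ'(\Psi)=\Psi\Lambda$. By \eqref{inv},
$\iip{\cJ'(\Psi),\Psi\bM}=0$ for all skew-symmetric $\bM$, so $\Lambda$ is
symmetric. Hence the Hessian of the Lagrangian,
\[
L:V^N\to(V')^N,\qquad LX=\cJ''(\Psi)X-X\Lambda,
\]
is bounded and symmetric, and
\begin{equation}\label{taylor}
\cJ'(\Phi)-\Phi\Lambda=L(\Phi-\Psi)+o(\|\Phi-\Psi\|)\qquad\text{in }(V')^N .
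\end{equation}

\section{Algorithms for minimization}

We recall the algorithms of \cite{SRNB} by describing one step
$\Phi=\Phi^{(n)}\mapsto\Phi^+=\Phi^{(n+1)}$. For a fixed step size $\alpha>0$, let
\begin{equation}\label{RWZ}
R(\Phi)=(I-D_\Phi)\cJ'(\Phi),\qquad W=\alpha B^{-1}R(\Phi),\qquad
Z=(I-D_\Phi)W .
\end{equation}
Differentiating \eqref{inv} gives $\cJ'(\Phi\bU)=\cJ'(\Phi)\bU$. Since
$D_{\Phi\bU}=D_\Phi$, replacing $\Phi$ by $\Phi\bU$ replaces $W$ by $W\bU$.

\medskip\hrule\medskip\noindent
\textbf{Algorithm 1 (projected gradient descent).}\\
Let $\Phi^+$ be any $H$-orthonormal basis of the span of $\hat\Phi=\Phi-W$.

\smallskip\noindent
\textbf{Algorithm 2 (modified projected gradient descent).}\\
Let $\Phi^+$ be any $H$-orthonormal basis of the span of $\hat\Phi=\Phi-Z$.

\smallskip\noindent
\textbf{Algorithm 3 (exponential parametrization).}\\
Let $\Phi^+=\exp(-\Omega)\Phi$, where
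$\Omega v=\sum_i\big(\ip{\varphi_i,v}z_i-\ip{z_i,v}\varphi_i\big)$.
\medskip\hrule\medskip

The operator $\Omega$ is bounded on $V$ and skew-symmetric on $H$, so
Algorithm 3 stays in $\cV$. In \cite{SRNB} this algorithm is formulated for
$\cJ'(\Phi)=A_\Phi\Phi$, with the generator
$(I-D_\Phi)\Xi D_\Phi-D_\Phi\Xi^\dagger(I-D_\Phi)$, where
$\Xi=\alpha(I-D_\Phi)B^{-1}(I-D_\Phi)A_\Phi$. Because $\Xi\Phi=Z$, that generator
equals $\Omega$. We do not need the special form of $\cJ'$.

\section{Convergence results}

\subsection{Assumption, error measure and main result}

The hypothesis of \cite[Theorem 1]{SRNB} is the following.

\begin{assumption}\label{ass}
There is $\gamma>0$ such that $\iip{LE,E}\ge\gamma\|E\|^2$ for all $E\in\cT$.
\end{assumption}

The error is measured there by $\iip{\hat BQ\Phi,Q\Phi}^{1/2}$, where $\hat B$ is
the inverse of $QB^{-1}Q+D:V'\to V$. To identify this quantity, let $P$ be the
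$(\cdot,\cdot)_B$-orthogonal projector on $V$ with kernel $V_0$, and define
\[
e(X):=\|PX\|=\min_{\bM\in\R^{N\times N}}\|X-\Psi\bM\|,\qquad X\in V^N .
\]
The projectors $P$ and $Q$ have the same kernel, so $PQ=P$ and $QP=Q$. Together
with \eqref{basic}, this shows that the seminorm $e$ satisfies
\begin{equation}\label{semi}
e(X)\le\|QX\|\le\|Q\|\,e(X),\qquad e(X\bM)\le|\bM|\,e(X),\qquad e(X\bU)=e(X)
\end{equation}
for all matrices $\bM$ and all $\bU\in O(N)$.

\begin{lemma}\label{lem:error}
The operator $\hat B$ exists, and $\iip{\hat BQX,QX}=e(X)^2$ for all $X\in V^N$.
\end{lemma}

\begin{proof}
The map $QB^{-1}Q+D$ is injective, since its quadratic form is
$\|Qf\|_*^2+\|Df\|_H^2$. For $v\in V$, the functional $BPv$ vanishes on $V_0$, so
$DBPv=0$ and
\[
(QB^{-1}Q+D)(BPv+Dv)=QPv+Dv=v .
\]
Thus $\hat B=BP+D$, and $\ip{\hat BQv,Qv}=(PQv,Qv)_B=\|PQv\|^2=\|Pv\|^2$.
\end{proof}

Let $\mu_-$ and $\mu_+$ be the infimum and the supremum of $\iip{LE,E}/e(E)^2$
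over $E\in\cT\setminus\{0\}$. By Assumption \ref{ass} and \eqref{semi},
$\gamma\le\mu_-\le\mu_+<\infty$. We set
\[
\beta=\max\{|1-\alpha\mu_-|,\ |1-\alpha\mu_+|\},
\]
so that $\beta<1$ if and only if $\alpha<2/\mu_+$.

\begin{theorem}\label{thm}
Let $\cJ$ satisfy \eqref{inv} and be twice differentiable at the minimizer
$\Psi$, and let Assumption \ref{ass} hold. Fix $B$ as above and a step size
$0<\alpha<2/\mu_+$. Then for every $\chi\in(\beta,1)$ there is $\delta>0$ such
that each of the three algorithms, started at any $\Phi^{(0)}\in\cV$ with
$e(\Phi^{(0)})<\delta$, is well defined and satisfies
\begin{equation}\label{main}
e(\Phi^{(n+1)})\le\chi\,e(\Phi^{(n)})\qquad\text{for all }n\ge0 .
\end{equation}
Moreover, for each algorithm and every $\alpha>0$,
\begin{equation}\label{sharp}
\limsup_{\Phi\in\cV,\ 0<e(\Phi)\to0}\ \frac{e(\Phi^+)}{e(\Phi)}=\beta .
\end{equation}
In particular, if $\alpha\ge2/\mu_+$, then \eqref{main} holds for no pair
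$\chi<1$, $\delta>0$.
\end{theorem}

By Lemma \ref{lem:error} and $e(\Phi)\le\|\Phi-\Psi\|$, this contains
\cite[Theorem 1]{SRNB}. There the step size is absorbed into the preconditioner.
Replacing $B$ by $B/\alpha$ multiplies $e$ by a constant and does not affect
\eqref{main}. The scaling prescribed in \cite[Lemma 6, Corollary 1]{SRNB} is
$\alpha=2/(a+b)$ for spectral bounds $0<a\le\mu_-\le\mu_+\le b$, and it gives
$\beta\le(b-a)/(b+a)$. By \eqref{sharp}, Theorem \ref{thm} covers every scaling
for which a uniform local contraction holds.

\subsection{Ellipticity on the tangent space}

The linear part of the iteration is described by the bounded operator
$K=B^{-1}QLQ$ on $V^N$. It is self-adjoint, because $(KX,Y)_B=\iip{LQX,QY}$. From
$QP=Q$ we get $KP=K$, and $PK=K$ follows by taking adjoints. Thus $P-\alpha K$ is
self-adjoint, vanishes on $\ker P$ and leaves $\ran P$ invariant. As $E$ runs
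through $\cT$, the tuple $X=PE$ runs through $\ran P$, and
\[
(KX,X)_B=\iip{LE,E},\qquad \|X\|=e(E).
\]
The norm of a self-adjoint operator is the supremum of the modulus of its
Rayleigh quotient. Hence
\begin{equation}\label{linear}
\|P-\alpha K\|=\beta .
\end{equation}

\subsection{Residuals and return to the manifold}

We call $\Phi\in\cV$ \emph{aligned} if $\ip{\Psi^T\Phi}$ is symmetric and
positive semidefinite. By the polar decomposition of this matrix, every
$\Phi\in\cV$ has an aligned rotation $\Phi\bU$ with $\bU\in O(N)$. From now on
$\eps=e(\Phi)$, and Landau symbols refer to $\eps\to0$, uniformly in $\Phi$.

\begin{lemma}\label{lem:res}
For aligned $\Phi$,
\[
\Phi-\Psi=Q\Phi+\cO(\eps^2)=\cO(\eps)\qquad\text{and}\qquad
B^{-1}R(\Phi)=K\Phi+o(\eps)\qquad\text{in }V^N .
\]
\end{lemma}

\begin{proof}
Write $\Phi=\Psi\bM+E$ with $\bM=\ip{\Psi^T\Phi}$ and $E=Q\Phi$. By
\eqref{semi}, $\|E\|=\cO(\eps)$. Orthonormality of $\Phi$ says that
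$\bI-\bM^2=\ip{E^TE}$. Since $|1-s|\le|1-s^2|$ for $s\ge0$, we get
$|\bI-\bM|\le\|E\|_H^2$, which is the first claim. In particular,
$I-D_\Phi=Q+\cO(\eps)$ as operators on $V'$. Now $(I-D_\Phi)\Phi\Lambda=0$, so
\eqref{taylor} yields
\[
R(\Phi)=(I-D_\Phi)\big(\cJ'(\Phi)-\Phi\Lambda\big)
=\big(Q+\cO(\eps)\big)\big(LE+o(\eps)\big)=QLQ\Phi+o(\eps).\qedhere
\]
\end{proof}

The next lemma is the only place where the algorithms are distinguished. It is
a statement of linear algebra, valid for any direction $W$.

\begin{lemma}\label{lem:step}
Let $\Phi\in\cV$ and $W\in V^N$ with $w:=\|W\|_H\le\frac12$. Then each of the
three steps is well defined and has the form
\[
\Phi^+=(\Phi\bM_1-W\bM_2)\bU,\qquad \bU\in O(N),\quad
|\bM_1-\bI|\le4w,\quad|\bM_2-\bI|\le4w .
\]
Consequently,
\begin{equation}\label{compare}
|e(\Phi^+)-e(\Phi-W)|\le4w\,\big(e(\Phi)+e(W)\big).
\end{equation}
\end{lemma}

\begin{proof}
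We have $Z=W-\Phi\bC$ with $\bC=\ip{\Phi^TW}$, where $|\bC|\le w$ and
$\|Z\|_H\le w$.

In Algorithms 1 and 2, $\|\hat\Phi-\Phi\|_H\le w$, so
$\|\sum_ic_i\hat\varphi_i\|_H\in[1-w,1+w]$ for all unit vectors $c\in\R^N$. The
Gram matrix $\bG=\ip{\hat\Phi^T\hat\Phi}$ is therefore invertible, with
$|\bG^{-1/2}-\bI|\le w/(1-w)\le2w$. Every orthonormal basis of $\spn\hat\Phi$
equals $\hat\Phi\bG^{-1/2}\bU$ for some $\bU\in O(N)$. So we may take
$\bM_2=\bG^{-1/2}$, together with $\bM_1=\bM_2$ for Algorithm 1 and
$\bM_1=(\bI+\bC)\bM_2$ for Algorithm 2.

In Algorithm 3, let $\bS=\ip{Z^TZ}^{1/2}$, so that $|\bS|\le w$. Since
$\ip{\Phi^TZ}=\mathbf 0$, we have $\Omega\Phi=Z$ and $\Omega Z=-\Phi\bS^2$.
Summing the exponential series gives $\Phi^+=\Phi\cos\bS-Z\sinc\bS$, where
$\sinc s=(\sin s)/s$ and $\sinc0=1$. So we may take $\bU=\bI$, $\bM_2=\sinc\bS$
and $\bM_1=\cos\bS+\bC\bM_2$. The bounds follow from $|1-\cos s|\le s^2/2$ and
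$|1-\sinc s|\le s^2/6$.

Finally, $\Phi^+\bU^T-(\Phi-W)=\Phi(\bM_1-\bI)-W(\bM_2-\bI)$, and \eqref{semi}
gives \eqref{compare}.
\end{proof}

\subsection{Proof of convergence}

\begin{proof}[Proof of Theorem \ref{thm}]
Let $\alpha>0$, and suppose first that $\Phi$ is aligned. By Lemma \ref{lem:res}
and $K=KP=PK$, we have $W=\alpha KP\Phi+o(\eps)$ and
\begin{equation}\label{rich}
P(\Phi-W)=(P-\alpha K)P\Phi+o(\eps).
\end{equation}
Since $\|P\Phi\|=\eps$, it follows with \eqref{linear} that
\[
\|W\|=\cO(\eps),\qquad e(\Phi-W)\le\beta\eps+o(\eps).
\]
Both statements are unchanged when $(\Phi,W)$ is replaced by $(\Phi\bU,W\bU)$, so
they hold for all $\Phi\in\cV$. For small $\eps$, Lemma \ref{lem:step} therefore
applies and gives, for all three algorithms,
\begin{equation}\label{final}
e(\Phi^+)=e(\Phi-W)+\cO(\eps^2)\le\beta\eps+o(\eps).
\end{equation}
If $\beta<\chi<1$, choose $\delta$ so that for $\eps<\delta$ the step is defined
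and the right hand side is at most $\chi\eps$. Then $e(\Phi^+)<\delta$ as well,
and \eqref{main} follows by induction.

It remains to prove ``$\ge$'' in \eqref{sharp}. For $E\in\cT\setminus\{0\}$, the
points $\Phi_t$ of \eqref{curve} are aligned and $P\Phi_t=tPE$. By \eqref{rich}
and \eqref{final},
\[
\lim_{t\to0}\frac{e(\Phi_t^+)}{e(\Phi_t)}=\frac{\|(P-\alpha K)PE\|}{\|PE\|},
\]
and the supremum over $E$ is $\beta$ by \eqref{linear}.
\end{proof}

\subsection{Quadratic error of the energy}

The same expansion gives a two-sided form of \cite[Theorem 2]{SRNB}.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm} on $\cJ$ and $\Psi$, for $\Phi\in\cV$
and $\eps=e(\Phi)\to0$,
\[
\tfrac12\mu_-\eps^2+o(\eps^2)\le\cJ(\Phi)-\cJ(\Psi)
\le\tfrac12\mu_+\eps^2+o(\eps^2).
\]
\end{corollary}

\begin{proof}
By \eqref{inv} we may assume $\Phi$ aligned. On $\cV$, the functional
$\cJ(\Phi)-\frac12\iip{\Phi\Lambda,\Phi}$ differs from $\cJ$ by a constant, and
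its derivative on $V^N$ is the left hand side of \eqref{taylor}. The mean value
theorem and Lemma \ref{lem:res} give
$\cJ(\Phi)-\cJ(\Psi)=\frac12\iip{LQ\Phi,Q\Phi}+o(\eps^2)$, and $e(Q\Phi)=\eps$.
\end{proof}

\section{Further comments and conclusions}

\textbf{Comparison of the proofs.} Lemma \ref{lem:step} takes the place of the
Gram-Schmidt analysis in \cite[Lemma 8]{SRNB} and of the separate arguments for
Algorithms 2 and 3. Lemma \ref{lem:res} takes the place of
\cite[Lemmas 3 and 7]{SRNB} and of the differentiation of the iteration maps.
Compared with \cite{CKL,Boumal,HY}, there is no chart, no smoothness requirement
on the orthonormalization and no fixed point theorem. The contraction is
obtained directly in the norm in which it is asserted.

\medskip\noindent
\textbf{Discretization.} Neither compactness nor $\dim V$ enters the proof. The
factor $\beta$ depends only on $\alpha\mu_\pm$. The radius $\delta$ depends only
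on $\chi-\beta$, on upper bounds for $\alpha$, $\|\Psi\|$, $\|L\|$ and the
embedding constant of $V\subset H$, and on the remainder in \eqref{taylor}.
Convergence is therefore uniform over any family of Galerkin spaces for which
these data are controlled uniformly and $\beta$ stays away from $1$.

\medskip\noindent
\textbf{Regularity.} Only the expansion \eqref{taylor} is used, so the Hessian
need not be Lipschitz continuous. This is relevant for the Dirac exchange term
of the local density approximation, a multiple of
$\int(\sum_i\varphi_i^2)^{4/3}dx$. The Hessian of $y\mapsto|y|^{8/3}$ on $\R^N$ is
H\"older continuous with exponent $2/3$. By H\"older's inequality, the exchange
term is thus of class $C^2$ on $L_{8/3}(\R^3)^N$, and hence on $H^1(\R^3)^N$.
Whether Assumption \ref{ass} holds for a given Hartree-Fock or Kohn-Sham model is
a separate question, which we do not address.

\end{document}
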